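# Overlapping thresholding rules and ISTA: a sharp threshold between linear convergence and PPAD-hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Social sparsity shrinks a coefficient according to the energy in a window around it. Kowalski left open the convergence of ISTA with such overlapping operators. We determine the critical condition number $\kappa^*$ for the step $1/L$. The result holds for every overlapping window and for a class of Lipschitz rules containing soft, firm, SCAD and nonnegative garrote thresholding. For strongly convex losses with condition number below $\kappa^*$, the fixed point is unique and under-relaxed ISTA converges linearly. Above $\kappa^*$, uniqueness and convergence can fail, and finding an approximate fixed point by any method is PPAD-hard, even for least squares and constant accuracy. For the windowed group Lasso with flat, centred, one-dimensional windows, $\kappa^*=9$ for every window length. For this operator, a restricted condition number below 9 also gives convergence and recovery of clustered signals in underdetermined problems, using under-relaxation and a decreasing threshold.

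**Index Terms**— Social sparsity, windowed group Lasso, ISTA, PPAD

## 1. Introduction: framework and previous work

**Thresholding with overlap.** Let $\mathbb S$ be a scalar thresholding rule and $w\ge0$ a window on $\mathbb Z^d$. The associated *windowed rule* is
$$S(z)_i=z_i\,g(e_i(z)),\qquad g(t)=\frac{\mathbb S(t)}{t},\qquad e_i(z)=\Big(\sum_j w_{j-i}z_j^2\Big)^{1/2},\tag{1}$$
with $g(0)=0$. Soft thresholding gives the windowed group Lasso [2]. The nonnegative garrote gives persistent empirical Wiener shrinkage, a relative of the estimators of Cai and Silverman [3]. Such operators are used within ISTA for audio declipping [4] and brain decoding [5].

**The algorithm.** For a convex loss $f$ with $L$-Lipschitz gradient, put
$$T(x)=S\big(x-\nabla f(x)/L\big).$$

> **Algorithm 1: under-relaxed ISTA**
> Input: $x^{(0)}$ and $\tau_k\in(0,1]$.
> Repeat: $x^{(k+1)}=(1-\tau_k)x^{(k)}+\tau_kT(x^{(k)})$.

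Plain ISTA is the case $\tau_k=1$. The relaxation studied in [1] is inertial instead. Neither kind changes the fixed points.

**Previous work.** Without overlap, Kowalski [1] associates a semi-convex penalty with each rule and proves a descent inequality. For a Lipschitz rule and least squares with $L=1$, that inequality gives $\|T(x)-x\|\le\varepsilon$ within $O(\|y\|^2/\varepsilon^2)$ steps from zero, whatever the conditioning. His paper ends by posing the overlapping case as an open problem. Gribonval and Nikolova [6] later showed that the two operators above are not proximity operators of any penalty when their neighbourhoods genuinely overlap.

Plug-and-play theory does not settle the question. For an $\ell$-strongly convex loss, Ryu et al. [7] require $I-S$ to have Lipschitz constant below $2\ell/(L-\ell)$. Here that constant is at least 1, so their condition can hold only if $L/\ell<3$. Wei et al. [8] assume that $I-S$ is monotone, which Lemma 1 below excludes.

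**Contributions and outline.** Section 2 defines the slope $a$ of a windowed rule and the number $\kappa^*=a/(a-1)$. It proves that $a=9/8$ for the windowed group Lasso with flat, centred, one-dimensional windows (Theorem 1). Section 3 shows that $\kappa^*$ separates linear convergence of Algorithm 1 (Theorem 2) from PPAD-hardness (Theorem 3), for all rules and windows of Definition 1. Section 4 gives a recovery guarantee in the setting of Theorem 1. Theorem 2 is a monotonicity argument of a familiar kind. The main new points are the exact slope, the matching hardness, and the recovery guarantee.

## 2. Windowed rules and their slope

### 2.1. Definitions

**Definition 1.** Throughout, $\mathbb S$ is odd, nondecreasing and $a_0$-Lipschitz, and it satisfies the following.

1. For $t\ge0$, the bias $t-\mathbb S(t)$ is nonnegative and bounded.
2. For some $\lambda>0$, $\mathbb S$ vanishes on $[0,\lambda]$.
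3. On some interval $[\lambda,\lambda']$ with $\lambda'>\lambda$, the difference quotients of $g$ have a positive lower bound.

The window $w$ is finitely supported, with $w_0>0$ and $w_v>0$ for some $v\ne0$.

Soft, firm, SCAD and garrote thresholding qualify. Vectors on a finite set $\Lambda\subset\mathbb Z^d$ are extended by zero, and $\delta_i$ denotes a unit coordinate vector. The *flat window of radius* $r\ge1$ is the indicator of $\{-r,\dots,r\}\subset\mathbb Z$. Normalizing its weights amounts to changing $\lambda$ in soft or garrote thresholding.

**Definition 2.** The *slope* and the *critical condition number* are
$$a=\sup_{z\ne z'}\frac{\langle S(z)-S(z'),z-z'\rangle}{\|z-z'\|^2},\qquad \kappa^*=\frac a{a-1},$$
where $z,z'$ range over finitely supported vectors.

**Lemma 1.** *We have $|S(z)_i|\le|z_i|$, and $|z_i-S(z)_i|$ is uniformly bounded. The map $S$ is $K$-Lipschitz with $K$ independent of $\Lambda$, and $1<a\le K$. For soft thresholding and a flat window, one can take $K=5$, and $a\ge9/8$.*

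*Proof.* The first two claims follow from $0\le g\le1$ and $|z_i|\le e_i/\sqrt{w_0}$. If $e\le e'$, then $e|g(e)-g(e')|\le(1+a_0)(e'-e)$. Hence, when $e_i(z)\le e_i(z')$ and $h=z-z'$,
$$|S(z)_i-S(z')_i|\le|h_i|+(1+a_0)\frac{|z_i|}{e_i(z)}\,e_i(h),$$
with $0/0=0$. The opposite case is symmetric, and the Lipschitz bound follows. For a flat window, each half of the window of $j$ lies in the window of each of its members. Thus $\sum_{|i-j|\le r}z_i^2/e_i(z)^2\le2$, and likewise for $z'$. This gives $K=1+2\sqrt4=5$.

Take $v\ne0$ with $w_v>0$, and let $n$ be maximal with $w_{nv}>0$. Put $z=t\delta_0+s\delta_v+R\delta_{(n+1)v}$. As $R\to\infty$, the pair $(S(z)_0,S(z)_v)$ tends to
$$\Big(t\,g\big(\sqrt{w_0t^2+w_vs^2}\big),\ s\Big).$$
The slope of this limit map is at most $a$. By Definition 1(3), it has somewhere a Jacobian $\begin{pmatrix}*&b\\0&1\end{pmatrix}$ with $b>0$, so $a>1$.

In the flat soft case with $\lambda=1$, let $(t,s)$ tend to $(\sqrt3/2,1/2)$ from outside the unit disc. The Jacobian tends to $\begin{pmatrix}3/4&\sqrt3/4\\0&1\end{pmatrix}$, whose symmetric part has eigenvalue $9/8$. ∎

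### 2.2. The windowed group Lasso

**Theorem 1.** *For soft thresholding and a flat window of any radius $r\ge1$, we have $a=9/8$ and $\kappa^*=9$.*

The two-site example above is an instance of the classical bound $-1/8$ for the symmetric part of a product of two orthogonal projections [9]. We must show that no larger configuration does worse.

*Proof.* By scaling, take $\lambda=1$. Since $S$ is Lipschitz, it suffices to prove $\langle h,Jh\rangle\le\frac98\|h\|^2$ for its Jacobian $J$ at almost every $z\in\mathbb R^\Lambda$. We may therefore assume $z_i\ne0$ and $e_i\ne1$ for all $i\in\Lambda$. Write $i\sim j$ if $|i-j|\le r$, and set
$$q_i=z_i^2,\quad v_i=|h_i/z_i|,\quad E_i=\max(1,e_i^2),\quad u_i=E_i^{-1/2},\quad \alpha_i=u_i^3,\quad m_i=\alpha_iq_i,$$
$$\theta_{ij}=\min(1,\alpha_j/\alpha_i),\qquad \omega_{ij}=(1-\theta_{ij})^2,\qquad s_i=\alpha_i\sum_{j\sim i}q_j\omega_{ij}.$$

*Step 1: a sum over pairs.* If $e_i>1$, differentiation gives
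$$h_i(Jh)_i-h_i^2\le m_iv_i\sum_{j\sim i}q_j(v_j-v_i).$$
If $e_i<1$, the left side is $-q_iv_i^2$, and the bound still holds because $\sum_{j\sim i}q_j\le1$. Group $(i,j)$ with $(j,i)$. Pairs with $\alpha_i=\alpha_j$ contribute a nonpositive amount, so
$$\langle h,Jh\rangle-\|h\|^2\le\Phi:=\sum_{i\sim j,\ \alpha_i>\alpha_j}m_iq_j(v_j-v_i)(v_i-\theta_{ij}v_j).\tag{2}$$

*Step 2: splitting each pair.* For a pair in (2) we have $s_i>0$. Put $H_i=u_i^4/(8s_i)$, and omit the indices of $\theta$ and $\omega$. Completing the square in $v_i$ gives
$$(v_j-v_i)(v_i-\theta v_j)\le\omega H_iv_i^2+\frac{\omega}{4}G_{ij}v_j^2,\qquad G_{ij}=1-\frac{(1+\theta)^2u_i^4}{8s_i+\omega u_i^4}.$$
Therefore
$$\Phi\le\sum_j\Big(\frac{u_j^4}8+U_j\Big)q_jv_j^2,\qquad U_j=\frac14\sum_{i\sim j,\ \alpha_i>\alpha_j}m_i\omega_{ij}G_{ij}.$$
It remains to prove $U_j\le(1-u_j^4)/8$ for each fixed $j$.

The inequality $X^2/Y\ge2X/3-Y/9$ for $Y>0$ yields
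$$G_{ij}\le(1-u_i^2/3)^2+\tfrac89s_i-\tfrac23\theta u_i^2.$$
Here $\theta u_i^2=\alpha_j/u_i\ge\alpha_j$. Also $(1-u^2/3)^2\le\frac43-\frac89u$ on $[0,1]$, since this is equivalent to $(u-1)^3(u+3)\le0$. So for any $t\in[0,\min(\alpha_j,2/3)]$,
$$G_{ij}\le\bar G_i:=\tfrac43-\tfrac23t-\tfrac89(u_i-s_i).$$
Moreover, $\bar G_i\ge0$ for every $i$.

*Step 3: one half of the window.* Let $C$ be a set of pairwise neighbouring sites, and let $m=\sum_{i\in C}m_i$. For $i\in C$,
$$u_i-s_i\ge\alpha_i\sum_{k\in C}q_k(1-\omega_{ik}).$$
The definition of $\omega$ gives the identity $\alpha_i^2(1-\omega_{ik})+\alpha_k^2(1-\omega_{ki})=2\alpha_i\alpha_k$. Hence $\sum_{i\in C}m_i(u_i-s_i)\ge m^2$, and
$$\sum_{i\in C}m_i\bar G_i\le\big(\tfrac43-\tfrac23t\big)m-\tfrac89m^2\le\tfrac12(1-t/2)^2.\tag{3}$$

*Step 4: the two halves.* Let $C_-=[j-r,j]\cap\Lambda$ and $C_+=[j,j+r]\cap\Lambda$, and put $\rho_\pm=\min_{i\in C_\pm}E_i/E_j\le1$. Every $i\in C_\pm$ satisfies $E_i\ge\max(1,\sum_{k\in C_\pm}q_k)$. Consequently
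$$\rho_\pm\ge1/E_j,\qquad \rho_-+\rho_+\ge1.\tag{4}$$
On $C_\pm$ we have $\omega_{ij}\le\vartheta_\pm:=(1-\rho_\pm^{3/2})^2$. By (3),
$$U_j\le\tfrac18(1-t/2)^2(\vartheta_-+\vartheta_+).$$

If $u_j\ge4/5$, take $t=0$. Since $\alpha_j>1/2$,
$$\vartheta_-+\vartheta_+\le2(1-\alpha_j)^2\le1-\alpha_j\le1-u_j^4.$$

If $u_j<4/5$, take $t=\alpha_j$. Then $(1-t/2)^2\le1-u_j^4$, because $u_j+u_j^3/4\le1$. It remains to check $\vartheta_-+\vartheta_+\le1$. By (4) and monotonicity, we may assume $\{\rho_-,\rho_+\}=\{\rho,1-\rho\}$ with $\rho\le1/2$. Using $1-(1-\rho)^{3/2}\le3\rho/2$,
$$\vartheta_-+\vartheta_+\le1-\rho^{3/2}\big(2-\sqrt\rho\,(\rho+\tfrac94)\big)\le1.$$
Thus $a\le9/8$, and Lemma 1 gives equality. ∎

### 2.3. Two further examples

**Proposition 1.** *For the garrote and a flat window, $33/17\le\kappa^*\le2$. For soft thresholding and a flat centred square window in $\mathbb Z^2$, $\kappa^*\ge2$.*

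*Proof.* We use $(v_j-v_i)(v_i-\theta v_j)\le(1-\theta)^2v_j^2/4$, together with $\sum_{i\in C}m_i\le1$ for pairwise neighbouring sets $C$. A square window is the union of four such sets, so (2) gives $a\le2$.

For the garrote, redefine $\alpha_i=E_i^{-2}$, and update $m_i$ and $\theta_{ij}$ accordingly. Step 1 becomes $\langle h,Jh\rangle\le\sum_j(1+1/E_j)q_jv_j^2+2\Phi$. With $x=1/E_j$, the coefficient of $q_jv_j^2$ is then at most
$$1+x+\tfrac12\sum_\pm(1-\rho_\pm^2)^2.$$
By (4), the last sum is at most $\min(9/8,\,2(1-x^2)^2)$. Use the first bound for $x\le1/2$ and the second for $x\ge1/2$. This gives $a\le33/16$. A single nonzero coefficient shows that $a\ge2$. ∎

## 3. ISTA with a windowed rule

### 3.1. Below the threshold

**Theorem 2.** *Let $f$ be $\ell$-strongly convex on $\mathbb R^\Lambda$, with $L$-Lipschitz gradient and $L/\ell<\kappa^*$. Put $\beta=1-\ell/L$, $\eta=(1-a\beta)/K^2$ and $H=4/\eta$. Then $T$ has a unique fixed point $x^*$, and*
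$$\|x-x^*\|\le H\|T(x)-x\|\quad\text{for all }x.$$
*For a constant relaxation $0<\tau\le\eta/(16K^2)$, Algorithm 1 satisfies*
$$\|x^{(k)}-x^*\|\le H\varrho^k\|x^{(0)}-x^*\|,\qquad \varrho=(1-\tau\eta/4)^{1/2}.$$

*Proof.* The hypothesis means $a\beta<1$. The function $\phi=\frac12\|\cdot\|^2-f/L$ is convex with $\beta$-Lipschitz gradient, and $T=S\circ\nabla\phi$. Since $\|T(x)\|\le\beta\|x\|+\|\nabla\phi(0)\|$, Brouwer's theorem gives a fixed point $x^*$.

Put $p=x-x^*$, $z=\nabla\phi(x)-\nabla\phi(x^*)$ and $D=T(x)-x$. Cocoercivity gives $\|z\|^2\le\beta\langle z,p\rangle$. Therefore
$$\langle z,D\rangle\le a\|z\|^2-\langle z,p\rangle\le-(1-a\beta)\|z\|^2,\qquad \langle p,D\rangle\le\tfrac{K^2}2\|z\|^2-\tfrac12\|p\|^2.$$
Hence $\langle z+\eta p,D\rangle\le-\frac\eta2\|p\|^2$. As $\|z+\eta p\|\le2\|p\|$, the error bound and uniqueness follow.

Now let $V(x)=\phi(x)-\phi(x^*)-\langle\nabla\phi(x^*),p\rangle+\frac\eta2\|p\|^2$. It lies between $\frac\eta2\|p\|^2$ and $\|p\|^2$. Its gradient is $z+\eta p$, which is 2-Lipschitz. Since $\|D\|\le2K\|p\|$,
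$$V(x+\tau D)\le V(x)-\big(\tfrac{\tau\eta}2-4K^2\tau^2\big)\|p\|^2\le(1-\tau\eta/4)V(x).\qquad∎$$

**Remark 1.** For a scalar rule, $1-1/a$ is the semi-convexity constant of [1, Theorem 1]. The hypothesis above is thus the strict form of the convexity condition of [1, Theorem 3]. It remains sufficient although no objective function is available.

### 3.2. Above the threshold

**Theorem 3.** *Fix a rule and a window as in Definition 1, and let $\kappa>\kappa^*$. Consider the losses $\frac12\|y-Ax\|^2$ on finite boxes $\Lambda$, with $\kappa^{-1}I\preceq A^TA\preceq I$ and $L=1$.*

1. *Some instance has more than one fixed point.*
2. *Some instance has exactly one fixed point and the following property. For every sequence $\tau_k\in(0,1]$ with $\sum\tau_k=\infty$, Algorithm 1 has bounded nonconvergent orbits starting arbitrarily close to that point.*
3. *There is a constant $\varepsilon>0$ such that, given rational $A$ and $y$, finding $x$ with $\|T(x)-x\|\le\varepsilon$ is PPAD-hard. It is PPAD-complete if $S$ can be evaluated to any prescribed precision in polynomial time.*

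Put $\beta=1-1/\kappa$, so that $a\beta>1$. We have $T(x)=S(Bx+b)$, with $B=I-A^TA$ and $b=A^Ty$. Every symmetric $B$ with $0\preceq B\preceq\beta I$ and every $b$ arise in this way.

*Proof of (1).* Choose $z,z'$ with $h=z-z'$ and $\langle h,S(z)-S(z')\rangle>\|h\|^2/\beta$. Set
$$B=\frac{hh^T}{\langle h,S(z)-S(z')\rangle},\qquad b=z-BS(z).$$
Then $S(z)$ and $S(z')$ are distinct fixed points. ∎

For (2) and (3) we need one-way connections, although $B$ is symmetric. Overlap supplies them. A coefficient that is thresholded to zero sends nothing back through $B$, but it still changes the energy seen by its neighbour.

**Lemma 2 (valve).** *There are sites $i\ne j$, a finitely supported vector $z^V$, and rational $\rho,c\in(0,1]$ with the following properties. For $|t|,|s|\le\rho$, the vector $z=z^V+t\delta_i+s\delta_j$ satisfies $S(z)_j=0$. On this square, $\varphi(t,s)=S(z)_i$ is nonnegative and nondecreasing in both variables, and $\varphi(0,0)=0$. Finally,*
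$$\varphi(t,s')-\varphi(t,s)\ge c(s'-s)\qquad\text{when }t\ge0,\ s'\ge s\ge0.$$

*Proof.* Take $i=0$ and $j\ne0$ with $w_j>0$. Let $n\ge0$ be maximal with $w_{-nj}>0$. The site $-nj$ lies in the window of $i$ but not in that of $j$. So $\delta_{-nj}+t_0(\delta_i+\delta_j)$ has $e_j<e_i$ for small $t_0>0$. Rescale it so that $e_i=\lambda$, and call the result $z^V$.

Near $z^V$, we have $e_j<\lambda$ and $e_i<\lambda'$. The coordinates $z_i,z_j$ and the derivatives of $e_i$ with respect to them are bounded below by positive constants. Definition 1(2)–(3) now gives the claims. ∎

**Cells.** A *cell* is a finite set of sites carrying a base point $z^\circ$, a vector $h$ with $\|h\|\le1$, an input site $j$ with $h_j=0$, and a gain $\gamma$. Its response is
$$\sigma(t,s)=\langle h,\,S(z^\circ+th+s\delta_j)-S(z^\circ)\rangle.$$
It is $K$-Lipschitz in each variable. We use two types of cell.

A *rectifier* has $z^\circ=z^V$ and $h=\delta_i$, so $\sigma=\varphi$.

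To build an *amplifier*, fix a point $(t_1,s_1)\in(0,\rho)^2$ at which $\varphi$ is differentiable. Let $\rho_1$ be its distance to the boundary of that square. Since $a>1/\beta$, we can choose $z^A$ and a rational $h^A$ with $\|h^A\|<1$ so that the difference quotients of
$$\sigma_A(t)=\langle h^A,S(z^A+th^A)\rangle$$
have supremum $a'>1/\beta$. Given a small rational $\zeta>0$, move $z^A$ along $h^A$ so that $\sigma_A'(0)$ exists and exceeds $a'-\zeta^3$.

The amplifier consists of two distant parts, with base points $z^A$ and $z^V+t_1\delta_i+s_1\delta_j$. Its vector is $h=h^A\oplus\zeta\delta_i$. Thus
$$\sigma(t,s)=\sigma_A(t)-\sigma_A(0)+\zeta\big[\varphi(t_1+\zeta t,s_1+s)-\varphi(t_1,s_1)\big].$$
This function is differentiable at the origin, and $\sigma':=\partial_t\sigma(0,0)\to a'$ as $\zeta\to0$.

Fix $M>0$. By the definition of $a'$ and the differentiability of $\varphi$, there is $\nu>0$ with $\nu=o(\zeta^2)$ such that $\sigma(t,0)/t\le\sigma'+\nu$ for $0<|t|\le M$. For a gain $0<\gamma<1$, define
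$$k(o)=\sigma(\gamma o,0)/o-1,\qquad k(0)=\gamma\sigma'-1.$$
The function $k$ is continuous at 0. For small $\zeta$, $|o|\le M$ and $|s|\le\rho_1$, Lemma 2 gives
$$\sigma(\gamma o,s)=(1+k(o))\,o+\tilde c\,s,\qquad \tilde c\ge c\zeta,\qquad -1-K\le k(o)\le k(0)+\nu,\tag{5}$$
where $\tilde c$ depends on $(o,s)$. We will always choose $|k(0)|\le2\nu$, so that $\gamma\to1/a'$ as $\zeta\to0$.

**Networks.** Place cells, indexed by $p$, so that no window meets two of them. Let $z^\circ$ now denote the sum of their base points. Choose a matrix $W$ with entries in $\{0,\pm1\}$ and at most two nonzero entries in each row and column. Given offsets $|\theta_p|\le1$ and a coupling $\chi\in(0,1]$, set
$$B=\sum_p\big(\gamma_ph_ph_p^T+\chi\delta_{j_p}\delta_{j_p}^T\big)+\chi\sum_{p,q}W_{pq}\big(\delta_{j_p}h_q^T+h_q\delta_{j_p}^T\big),$$
$$b=z^\circ-BS(z^\circ)+\chi\sum_p\theta_p\delta_{j_p}.$$
The vectors $h_p$ and $\delta_{j_p}$ are mutually orthogonal, and $\|W\|\le2$. The inequality $4XY\le X^2+4Y^2$ therefore shows that $0\preceq B\preceq\beta I$ whenever
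$$4\chi\le\gamma_p\le\beta-5\chi\quad\text{for all }p.\tag{6}$$

Define the *outputs* $o_p=\langle h_p,x-S(z^\circ)\rangle$, and put $\xi_p=x_{j_p}$. The vector $Bx+b$ vanishes outside the cells. On cell $p$ it equals $z^\circ+t_ph_p+s_p\delta_{j_p}$, where
$$t_p=\gamma_po_p+\chi\sum_qW_{qp}\xi_q,\qquad s_p=\chi\Big(\theta_p+\sum_qW_{pq}o_q+\xi_p\Big).\tag{7}$$

Let $X(x)$ be the largest norm of $x-S(z^\circ)$ on a cell. By (6), (7) and the bounded bias,
$$X(T(x))\le\beta X(x)+1+C_0.\tag{8}$$
Here $C_0$ depends on the sizes of the cells but not on their base points.

We choose the constants in the following order.

- Set $M=(C_0+2)/(1-\beta)$.
- Give rectifiers a positive rational gain $\gamma_R<\min(\beta,\,1/(2K),\,\rho/(2M))$.
- Take a rational $\chi>0$ with $(3M+1)\chi\le\rho_1$, such that (6) holds strictly for both $\gamma_R$ and $1/a'$.
- Take $\zeta$ sufficiently small. In particular, $\zeta M\le\rho_1$ and (6) holds for the amplifier gain.

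Whenever $X(x)\le M$, every valve is then within the range of Lemma 2. Hence
$$X(T(x))\le M,\qquad T(x)_{j_p}=0\quad\text{for all }p.\tag{9}$$

Suppose now that $T(x)-x$ has norm at most $\varepsilon\le1$ on every cell. Then (8) gives $X(x)\le M$, and (9) gives $|\xi_p|\le\varepsilon$. Consequently
$$o_p=\sigma_p(\gamma_po_p,\bar s_p)+O(\varepsilon),\qquad \bar s_p=\chi\Big(\theta_p+\sum_qW_{pq}o_q\Big),\tag{10}$$
with a constant independent of the network. We call $\bar s_p$ the *input* of cell $p$.

*Proof of (2).* Take two amplifiers, with $W_{12}=1=-W_{21}$, zero offsets, and $0<k(0)\le\nu$. Let $\mathcal X$ be the set of vectors supported on the cells with $X(x)\le M$ and $\xi=0$. It is compact and convex. By (8) and (9), it contains every fixed point and is invariant under Algorithm 1.

On $\mathcal X$, the outputs evolve by $o^{(k+1)}=o^{(k)}+\tau_kF(o^{(k)})$, where (5) gives
$$F(o)=\begin{pmatrix}k(o_1)&\chi\tilde c_1\\-\chi\tilde c_2&k(o_2)\end{pmatrix}o.$$
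The determinant is at least $\chi^2c^2\zeta^2-2\nu(1+K)$, which is positive for small $\zeta$. Thus $F$ vanishes only at 0, and $S(z^\circ)$ is the only fixed point.

The derivative of $F$ at 0 is $k(0)I$ plus a skew-symmetric matrix. So for some $r_0>0$, every step from an output with $0<\|o\|\le r_0$ strictly increases $\|o\|$.

Take any segment in $\mathcal X$ joining $S(z^\circ)$ to a point with $o\ne0$. Suppose that all orbits starting on it converge. Their limits are fixed points, since $\sum\tau_k=\infty$. Their outputs therefore tend to 0, and by the preceding paragraph they reach 0 in finitely many steps. The segment is then the disjoint union of the closed sets
$$Z_0=\{o^{(0)}=0\},\qquad Z_n=\{o^{(n)}=0,\ \|o^{(n-1)}\|\ge r_0\}\quad(n\ge1).$$
Sierpiński's theorem [10] says that a compact interval has no countable partition into two or more nonempty closed sets. Since $Z_0$ is nonempty and is not the whole segment, this is a contradiction. The segment can be arbitrarily short, which proves (2). ∎

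*Proof of (3).* We reduce from Pure-Circuit. In that problem, each node is the output of exactly one gate and must receive a value in $\{0,1,\bot\}$. The gates impose these constraints.

- NOT sends 0 to 1 and 1 to 0.
- NOR outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding such an assignment is PPAD-complete, even when all in-degrees and out-degrees are at most 2 [11, Corollary 2.3].

*Amplifiers.* Choose a rational gain with $-2\nu\le k(0)\le-\nu$, so that $k\le0$ on $[-M,M]$. Choose a rational $\Delta\in(0,1]$ with $k\ge-3\nu$ on $[-\Delta,\Delta]$, and put $\theta=c\chi\Delta/4$. By (5) and (10),
$$-k(o)\,o=\tilde c\,\bar s+O(\varepsilon).$$
The left side is at most $3\nu\Delta$ when $o\le\Delta$, and at least $-3\nu\Delta$ when $o\ge-\Delta$. For small $\zeta$ we have $c\zeta\chi\theta/8\ge4\nu\Delta$. We choose $\varepsilon$ last, small enough that
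$$\bar s\ge\chi\theta/8\ \Rightarrow\ o>\Delta,\qquad \bar s\le-\chi\theta/8\ \Rightarrow\ o<-\Delta.\tag{11}$$

*Rectifiers.* Since $\gamma_RK\le1/2$, Lemma 2 and (10) give $o\ge-O(\varepsilon)$ in all cases. They also give $|o|=O(\varepsilon)$ if $\bar s\le0$, and $o\ge c\bar s/2-O(\varepsilon)$ if $\bar s\ge0$.

*Gates.* Represent each node $v$ by an amplifier followed by a rectifier, whose input is $\chi$ times the amplifier's output. Let $o_v$ be the rectifier's output. Assign the value 1 if $o_v\ge\theta$, the value 0 if $o_v\le\theta/8$, and $\bot$ otherwise. For small $\varepsilon$, (11) shows that an amplifier input at least $\chi\theta/8$ forces the value 1. An input at most $-\chi\theta/8$ forces the value 0.

Use the following amplifier inputs, where $u,u'$ are the input nodes of the gate.

| Gate | Amplifier inputs of the output nodes |
|---|---|
| NOT | $\chi(\theta/2-o_u)$ |
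| NOR | $\chi(\theta/2-o_u-o_{u'})$ |
| PURIFY | $\chi(o_u-\theta/3)$ and $\chi(o_u-2\theta/3)$ |

The NOT and NOR constraints follow, using $o_u,o_{u'}\ge-O(\varepsilon)$. For PURIFY, an input value 0 or 1 is copied to both outputs. In every case, one of the two amplifier inputs has modulus at least $\chi\theta/6$. Thus every approximate fixed point yields a solution of the circuit.

*Encoding.* The matrix $B$ is rational, and the box can be chosen of size linear in the circuit. The entries of $b$ come from a fixed finite list. We round that list once, changing the residual on each cell by at most $\varepsilon/2$. Requiring accuracy $\varepsilon/2$ then preserves (10).

Compute a rational $LDL^T$ factorization of $I-B$. Write each diagonal entry $n/m=nm/m^2$ as a sum of rational squares, using the binary expansion of $nm$. This produces, in polynomial time, a rational $A$ with $A^TA=I-B$. Put $y=A(I-B)^{-1}b$. Hardness follows.

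Finally, $T$ is Lipschitz and maps the ball of radius $\kappa\|b\|$ into itself. Composing it with the projection onto a ball of at least that radius gives a Lipschitz self-map of a cube. Finding an approximate fixed point of such a polynomially computable map is in PPAD [12]. ∎

**Remark 2.** The hard instances satisfy $\|y\|^2=O(|\Lambda|)$. With the same data and no overlap, the descent inequality of [1] reaches the same accuracy in $O(|\Lambda|)$ iterations. The hardness is therefore caused by the overlap.

## 4. Application to underdetermined problems

In this section $S$ is the windowed group Lasso with a flat window of radius $r$, on an interval of $N$ sites. A set is *$s$-clustered* if it can be covered by $s$ intervals of $r+1$ sites. A vector is $s$-clustered if its support is. We take $T(x)=S(x+A^T(y-Ax))$, so the step is normalized by the restricted bound below.

**Theorem 4.** *For each $\kappa<9$ there are $\tau\in(0,1]$, integers $p$ and $C_*$, and a constant $C$, all depending only on $\kappa$, with the following property. Assume that*
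$$\kappa^{-1}\|v\|^2\le\|Av\|^2\le\|v\|^2\quad\text{for all $C_*s$-clustered }v.\tag{12}$$
*Let $y=Ax^\natural+n$ with $x^\natural$ $s$-clustered. Let $\lambda>0$ satisfy $\lambda\ge2\max_ie_i(A^Tn)$, and let $\lambda_0\ge\|x^\natural\|/\sqrt s$.*

*Run Algorithm 1 from zero in cycles. Cycle $j\ge0$ uses the threshold $\max(\lambda,2^{-j}\lambda_0)$, and consists of $p$ steps with relaxation $\tau$ followed by one plain step. Then the iterates converge linearly to a fixed point $x^*$ for the threshold $\lambda$, and*
$$\|x^*-x^\natural\|\le C\lambda\sqrt s.$$

The support count in the proof follows the pattern of homotopy analyses of the Lasso, such as [13].

*Proof.* Take $\tau,H,\varrho$ from Theorem 2, with $a=9/8$, $K=5$ and $L/\ell=\kappa$. Choose $p$ with $2K(1+K)H^2\varrho^p\le1$. Put
$$D=3H,\quad R=(5H+1)D,\quad m=\lceil4R^2\rceil,\quad C_1=6m+5,\quad C_*=(p+5)C_1.$$
Within a cycle, let $\lambda$ denote the current threshold. Call a site $i$ *active at* $x$ if $e_i(x+A^T(y-Ax))>\lambda$. Let $\Omega$ be the $r$-neighbourhood of the support of $x^\natural$. It is $3s$-clustered.

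*Restricted problems.* Let $\Gamma$ be $C_*s$-clustered and contain the support of $x^\natural$. Let $T_\Gamma$ be the map obtained by keeping only the columns of $A$ in $\Gamma$. Theorem 2 applies to $T_\Gamma$, and we denote its fixed point by $x_\Gamma$. If $\Gamma$ contains the support of $x$ and the windows of all sites active at $x$, then $T_\Gamma(x)=T(x)$. Indeed, restriction preserves the energies of active sites and can only lower the others.

The vector $T_\Gamma(x^\natural)-x^\natural$ vanishes outside $\Omega$. On any interval of $r+1$ sites, $S(z)-z$ has norm at most $\lambda$, and $A^Tn$ has norm at most $\lambda/2$. So $\|T_\Gamma(x^\natural)-x^\natural\|\le3\lambda\sqrt s$, and Theorem 2 gives
$$\|x_\Gamma-x^\natural\|\le D\lambda\sqrt s.\tag{13}$$

*Active sites.* Suppose that $x-x^\natural$ is $(C_*-C_1)s$-clustered, with norm at most $R\lambda\sqrt s$. Put $B=I-A^TA$. Every active site outside $\Omega$ satisfies $e_i(B(x-x^\natural))>\lambda/2$.

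If $ms$ such sites had disjoint windows, (12) would give
$$ms\lambda^2/4<\|x-x^\natural\|^2\le R^2\lambda^2s,$$
which is impossible. Take a maximal family of such sites with disjoint windows. The windows of all active sites lie within distance $3r$ of this family or within distance $2r$ of the support of $x^\natural$. Their union is therefore $C_1s$-clustered.

*One cycle.* Suppose the cycle starts at a $C_1s$-clustered point $x^{(0)}$ with $\|x^{(0)}-x^\natural\|\le4D\lambda\sqrt s$. This holds for the first cycle. Let $\Gamma$ initially be the union of the supports of $x^{(0)}$ and $x^\natural$. At each iterate, add the windows of its active sites.

We argue by induction on the step. The iterates computed so far are also iterates for the current $T_\Gamma$. By Theorem 2 and (13), for $k\le p$,
$$\|x^{(k)}-x_\Gamma\|\le5HD\varrho^k\lambda\sqrt s,\qquad \|x^{(k)}-x^\natural\|\le R\lambda\sqrt s.$$
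Each iterate thus adds at most $C_1s$ intervals to $\Gamma$, which stays $(p+4)C_1s$-clustered throughout the cycle.

The plain step gives a $C_1s$-clustered point $x^{(p+1)}$. Since $5KH\varrho^p\le1$, it satisfies
$$\|x^{(p+1)}-x^\natural\|\le2D\lambda\sqrt s.$$
The next threshold is at least $\lambda/2$, so the starting hypothesis holds for the next cycle.

*Convergence.* Once the threshold is constant, include in $\Gamma$ the active windows at $x^{(p+1)}$ as well. Both estimates of Theorem 2 give
$$\|T(x^{(p+1)})-x^{(p+1)}\|\le(1+K)KH^2\varrho^p\|T(x^{(0)})-x^{(0)}\|\le\tfrac12\|T(x^{(0)})-x^{(0)}\|.$$
They also bound the displacement during the cycle by a constant times its initial residual. The iterates therefore converge linearly, and their limit is a fixed point. The error bound holds with $C=2D$. ∎

**Remark 3.** By the usual union bound over subspaces [14], a suitably scaled Gaussian matrix with $O(s(r+\log N))$ rows satisfies (12) with high probability, for example with $\kappa=4$. For white Gaussian noise of variance $\sigma^2$, one can take $\lambda$ of order $\sigma\sqrt{r+\log N}$. The error is then $O\big(\sigma\sqrt{s(r+\log N)}\big)$, the rate familiar from block sparsity.

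The constant 9 is also sharp here. For any $\kappa>9$, the instances of Theorem 3(3) satisfy the remaining hypotheses with $n=0$ and $s=N$. No polynomial-time method can approximate a fixed point on all of them unless every PPAD problem is solvable in polynomial time.

## 5. Discussion and conclusion

For the operators of Definition 1 and the step $1/L$, one number separates the two regimes. Below $\kappa^*$, under-relaxed ISTA converges linearly at a rate independent of the dimension. Above $\kappa^*$, the obstruction lies in the fixed-point equation itself. Inertia, line searches or other splittings that preserve this equation cannot be efficient in the worst case, unless PPAD is tractable.

Several cases are not covered. We do not treat $\kappa=\kappa^*$ or hard thresholding. Theorem 2 uses under-relaxation; for plain ISTA, our estimates give convergence only under the contraction condition $(1-\ell/L)K<1$. The exact value of $\kappa^*$ for weighted or two-dimensional windows is not determined. Finally, the hard instances are specially designed matrices, and it is open whether hardness persists for masked Gabor or wavelet frames.
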